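# Roughness as a Probe: Two Different Vehicles Determine a Damped Bridge and Its Damage, and One Vehicle Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Drive-by monitoring aims to diagnose many bridges from the vibration of a passing vehicle. Transferring a diagnostic model between bridges presupposes that some function of the vehicle record reveals the damage, whichever bridge was crossed. Liu et al. (2021) learn such functions with three vehicles of different weights, used one at a time. We ask what a pair of different vehicles can determine that neither can alone.

We answer this for a nonuniform beam with Kelvin–Voigt damping and an unknown road profile. The record of one vehicle is consistent with every bridge and every damage state. On a road that is rough everywhere, the records of any two different vehicles, at any common speed, determine the mass density, the stiffness, two damping coefficients and the road. They also determine the number, type, location and severity of all attached masses and cracks. Brownian roads qualify almost surely. The bridge remains determined when arbitrary smooth disturbances are added to the records, and this robustness fails on smooth stretches of road.

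## 1 Introduction

Permanent sensors are too costly to install on most bridges. An instrumented vehicle is an attractive substitute, since its vibration carries information about each structure it crosses (Yang et al., 2004).

Labeled damage data exist for few bridges. The HierMUD framework of Liu et al. (2021) therefore seeks features that predict damage and do not depend on the bridge. Its risk bound contains a *minimal risk*, the error of the best predictor shared by the source and target bridges. Training cannot reduce this term, and the mechanics of the vehicle-bridge interaction (VBI) decides whether it can vanish. HierMUD is evaluated on each of three vehicles separately. We show that pairing vehicles changes the answer once the road profile is unknown.

The use of two vehicles to suppress the road is an established idea. Yang et al. (2012) subtract the spectra of two connected vehicles. The closest work is the double-pass method of Zhan and Au (2019) and Zhan et al. (2020). It combines contact-point responses from passes with different masses or vehicles, then estimates the profile, frequencies and mode shapes. We borrow their subtraction. These estimation procedures treat roughness as contamination, and we know of no uniqueness theorem for them.

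In the theory of inverse problems, Chang and Guo (2007) and Sebu (2022) identify beam coefficients from a known input and measurements at a fixed end. Helin et al. (2010) and Boullé et al. (2026) show in other settings that one irregular input can identify a system. Reading coefficients from the symbol of a measurement operator is also classical (Lee and Uhlmann, 1989). The drive-by problem poses two further challenges:

1) **Unknown excitation:** The road is neither chosen nor measured, and it enters the observation at leading order. Two records must determine five functions.

2) **Localized damage:** The vehicle is on a defect for only one instant. The usual symbol, computed between defects, does not see it.

To address the first challenge, we prove that subtracting two passes removes the road from the displacement while leaving its roughness in the force. To address the second, we prove an elliptic regularity statement at a single instant, using only its past.

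The paper makes three contributions:

1) We show that one pass cannot exclude any bridge, even when the pointwise regularity of the road is known (Theorem 1).

2) We show that two different vehicles determine the whole bridge, without a healthy baseline or any restriction on speed or damage size (Theorem 2).

3) We deduce that, on Brownian roads, the minimal risk is positive for single records and zero for pairs (Corollary 1).

Section 2 describes the model and the obstruction for one vehicle. Section 3 analyzes the response under the wheel, and Section 4 proves the main theorem. Section 5 discusses its consequences, and Section 6 concludes. Technical proofs are in the Appendix.

## 2 The road-profile challenge for drive-by diagnosis

We first formulate the VBI system, then define roughness, and finally show how the road hides the bridge from a single vehicle.

### 2.1 Characterizing the damped VBI system

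A *bridge* $B$ of known span $L$ has four coefficients in $C^\infty[0,L]$: mass per length $\mu>0$, bending stiffness $a>0$, Kelvin–Voigt damping $\eta>0$, and viscous damping $\gamma\ge0$. It also has finitely many *defects* at distinct points $l\in(0,L)$. Each is an attached mass $q>0$ or a crack of severity $\kappa>0$. At a crack the slope jumps by $[y_x]=\kappa y_{xx}$, while deflection, moment and shear are continuous.

The beam is simply supported and initially at rest. A force $F$ crosses it at a known speed $v>0$:
$$
\mu y_{tt}+\gamma y_t+(ay_{xx}+\eta y_{xxt})_{xx}+\sum_{\rm masses}q\,y_{tt}\,\delta(x-l)=F(t)\delta(x-vt). \tag{1}
$$
This extends the beam of Liu et al. (2021) by variable coefficients, cracks and damping. Their equation is undamped, although their test bridges have damping ratios of 0.13 and 0.07.

Put $T=L/v$. We identify the position $vt$ with the time $t$, and write the deflection under the wheel as $y(vt,t)=\int_0^tK(t,\tau)F(\tau)\,d\tau$.

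**Lemma 1.** *The kernel $K$ vanishes for $\tau=0$ and $\tau=t$. It is absolutely continuous in each variable, and $|\partial_tK|+|\partial_\tau K|\lesssim(t-\tau)^{-1/4}$.*

*Proof.* See Appendix A.

In terms of the impulse $p$, with $\dot p=F$, the deflection is therefore
$$
(\Lambda p)(t)=-\int_0^t\partial_\tau K(t,\tau)p(\tau)\,d\tau ,
$$
which makes sense for every $p\in L^2(0,T)$.

A *road* is any $r\in L^2(0,T)$, including the static sag of the deck. The wheel follows $w=r+\Lambda p$. A *vehicle* is a known triple $(m,c,k)$ with $m,k>0$ and $c\ge0$. Starting from rest, it obeys
$$
m\ddot u+c(\dot u-\dot w)+k(u-w)=0,\qquad F=m(g-\ddot u).
$$
Its *record* is $X=\dot u$, which carries the same information as its acceleration. Thus
$$
X=Hw,\qquad w=r+\Lambda p,\qquad p=m(gt-X), \tag{2}
$$
where $H$ is the causal operator with transfer function
$$
H(s)=\frac{s(cs+k)}{ms^2+cs+k}.
$$
Equivalently, $(I+m\Lambda H)w=r+mg\Lambda t$. By Lemma 1 this is a weakly singular Volterra equation, so it has a unique solution in $L^2$.

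### 2.2 Measuring roughness

Let $\mathcal T$ consist of the Schwartz functions supported in $(-\infty,0]$ whose moments all vanish. For $t_0\in(0,T)$, put $\psi_\varepsilon(t)=\varepsilon^{-1}\psi((t-t_0)/\varepsilon)$. For $f\in L^2(0,T)$, extended by zero, define
$$
\alpha(f,t_0)=\sup\Big\{h:\int f\psi_\varepsilon=O(\varepsilon^h)\text{ as }\varepsilon\to0,\text{ for all }\psi\in\mathcal T\Big\}\in[-\tfrac12,\infty].
$$
This is a one-sided form of the weak scaling exponent of Meyer (1998). It is infinite if $f$ is smooth on some interval $[t_0-\delta,t_0]$. The exponent of a sum is at least the smaller of the two exponents, with equality when they differ.

A road is *everywhere rough* on an interval if its exponent is finite at each point there. It is *nowhere smooth* if it is $C^\infty$ on no subinterval, which is a weaker condition.

**Lemma 2.** *Fractional Brownian motion, with any Hurst index in $(0,1)$ and any positive amplitude, is almost surely everywhere rough. This remains true after adding any bounded deterministic profile.*

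*Proof.* See Appendix F.

Ordinary Brownian motion has the inverse-square spectrum of the road standard ISO 8608, continued to all wavenumbers.

### 2.3 Confounding of bridge and road for one vehicle

**Theorem 1.** *Fix a vehicle and any two bridges $B,\tilde B$.*

*(a) For every road $r$ there is a road $\tilde r$ such that $(B,r)$ and $(\tilde B,\tilde r)$ give the same record and $\alpha(\tilde r,\cdot)=\alpha(r,\cdot)$.*

*(b) If the road is a Brownian motion of a given amplitude, the laws of the record on $B$ and on $\tilde B$ are mutually absolutely continuous.*

*Proof.* See Appendix F.

## 3 A symbol for the response under the wheel

We now describe how $\Lambda$ acts on roughness and how it encodes the bridge.

### 3.1 Ellipticity at one instant

Let $R$ be a large constant and $s=R+\mathrm i\xi$. Set
$$
\operatorname{Op}(d)f(t)=\frac1{2\pi}\int e^{st}d(t,s)\hat f(s)\,d\xi,\qquad \hat f(s)=\int e^{-s\tau}f(\tau)\,d\tau .
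$$
An operator $P$ on $L^2(0,T)$ has *order $\nu\le0$ at $t_0$* if there is a symbol $d$ such that:

- $|\partial_t^i\partial_\xi^nd|\lesssim|s|^{\nu-n+i/4}$ for all $i,n$;
- each $\partial_t^id(t_0,s)$ has an asymptotic expansion $\sum_{n\ge0}d_{in}s^{\nu+(i-n)/4}$;
- for each $f$, the difference $Pf-\operatorname{Op}(d)f$ agrees on some interval $(t_0-\delta,t_0)$ with a function in $C^\infty(\mathbb R)$.

We call $P$ *elliptic at $t_0$* if $d_{00}\ne0$. Every nonzero proper rational transfer function gives an operator that is elliptic at every instant.

**Lemma 3.** *If $P$ has order $\nu$ at $t_0$, then $\alpha(Pf,t_0)\ge\alpha(f,t_0)-\nu$. Equality holds if $P$ is elliptic at $t_0$.*

*Proof.* See Appendix E.

### 3.2 The symbol between defects and at defects

**Lemma 4.** *The operator $\Lambda$ has order $-3/4$ at every $t_0\in(0,T)$. Near any point without a defect, $\Lambda f-\operatorname{Op}(sS)f$ is smooth for every $f\in L^2$, where $S$ is a symbol of type $(1,0)$ with*
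$$
S(t,s)\sim\sum_{n\ge7}S_n(vt)\,s^{-n/4}.
$$
*Each $S_n$ is smooth, and $S_n(x)$ depends only on $v$ and the coefficients near $x$. In particular,*
$$
S_7=\frac{1}{2\sqrt2\,\mu^{3/4}\eta^{1/4}},\qquad S_{16}=\frac{v^3}{2\eta},\qquad S_{20}=\frac{v^4\eta'-2v^3a}{\eta^2}. \tag{3}
$$
*If two bridges share $\mu,a,\eta$ near a point, then at that point*
$$
S_{11}-\tilde S_{11}=-\frac{3(\gamma-\tilde\gamma)}{4\mu}S_7 . \tag{4}
$$

**Lemma 5.** *Suppose that $B$ and $\tilde B$ have the same coefficients near $l$ but different damage at $l$. Then $\Lambda-\tilde\Lambda$ is elliptic at $l/v$, with the following leading term.*

| $B$ at $l$ | $\tilde B$ at $l$ | $d_{00}s^\nu$ |
|---|---|---|
| mass | no defect | $-S_7s^{-3/4}$ |
| crack | no defect | $S_7s^{-3/4}$ |
| crack | mass | $2S_7s^{-3/4}$ |
| mass $q$ | mass $\tilde q$ | $(q^{-1}-\tilde q^{-1})s^{-1}$ |
| crack $\kappa$ | crack $\tilde\kappa$ | $-\mu^{-1}(\kappa^{-1}-\tilde\kappa^{-1})s^{-1}$ |

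*Proofs.* See Appendices B–D.

### 3.3 Characterizing the symbol

The formulas have three physical readings:

1) **Motion separates the coefficients.** The leading term contains only the product $\mu^3\eta$. The terms $S_{16}$ and $S_{20}$ exist because the load moves, and they isolate $\eta$ and $a$.

2) **Severity lies below location.** The presence of a defect enters at order $-3/4$ and its severity at order $-1$. This agrees qualitatively with the task hierarchy that HierMUD adopts empirically.

3) **A mass and a crack have opposite signatures.** On a uniform undamped beam, a mass $q$ and a crack $\kappa=q/\mu$ at the same point give identical natural frequencies (cf. Fernández-Sáez et al., 2016). Under the wheel, the mass cancels the leading compliance and the crack doubles it.

## 4 Identifying a bridge from two vehicles

Two vehicles are *different* if their triples $(m_i,c_i,k_i)$ differ. A change of payload is enough. Each crosses the bridge separately, over the same road and at the same speed.

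**Theorem 2.** *Let two different vehicles give records $X_1,X_2$ on $(B,r)$ and records $\tilde X_1,\tilde X_2$ on $(\tilde B,\tilde r)$. Suppose that both differences $X_i-\tilde X_i$ are $C^\infty$ on an open interval $U\subset(0,T)$.*

*(a) If $r$ is nowhere smooth on $U$, then $(\mu,a,\eta,\gamma)=(\tilde\mu,\tilde a,\tilde\eta,\tilde\gamma)$ on $U$.*

*(b) If $r$ is everywhere rough on $U$, the bridges also have the same defects in $U$, with the same types and severities. If moreover $U=(0,T)$ and the records are equal, then $(B,r)=(\tilde B,\tilde r)$.*

*(c) The condition in (a) is sharp. Let $r$ be smooth on an open interval $J$, and let two bridges without defects differ only on a compact subset of $J$. Then, for every vehicle, their records on the road $r$ differ by a function in $C^\infty(0,T)$.*

No roughness assumption is made on the competing road $\tilde r$.

*Proof.* We use the word *regular* in one of two senses. In the first, it means smooth on a fixed open subinterval of $U$ where neither bridge has a defect. In the second, it means $\alpha(\cdot,t_0)=\infty$ for a fixed $t_0\in U$.

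In both senses, $\Lambda$, $\tilde\Lambda$ and proper rational operators preserve regularity. Also, if $P$ is elliptic and $Pf$ is regular, then $f$ is regular. In the first sense these facts are the standard pseudolocality and elliptic regularity of pseudodifferential operators (Shubin, 2001, Chapter I), which apply by Lemma 4. In the second sense they follow from Lemmas 3 and 4.

We claim that **if $\Lambda-\tilde\Lambda$ is elliptic, then $r$ is regular**.

Since $X_i-\tilde X_i$ is regular and $H_i$ is elliptic, (2) shows that $w_i-\tilde w_i$ and $p_i-\tilde p_i$ are regular. Put $p=p_1-p_2$ and $\tilde p=\tilde p_1-\tilde p_2$. The road cancels between the passes, so $w_1-w_2=\Lambda p$ and $\tilde w_1-\tilde w_2=\tilde\Lambda\tilde p$. Hence
$$
(\Lambda-\tilde\Lambda)p=(w_1-\tilde w_1)-(w_2-\tilde w_2)-\tilde\Lambda(p-\tilde p)
$$
is regular. By ellipticity, so is $p$.

Substituting $w_2=w_1-\Lambda p$ into the formula for $p_1-p_2$ gives
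$$
(m_1H_1-m_2H_2)w_1=(m_1-m_2)gt-p-m_2H_2\Lambda p ,
$$
whose right side is regular. The function
$$
\frac1{mH(s)}=\frac1{ms}+\frac{s}{cs+k}
$$
determines $(m,c,k)$. Thus $m_1H_1-m_2H_2$ is nonzero, hence elliptic, and $w_1$ is regular. So is $r=w_1-m_1\Lambda(gt-H_1w_1)$, which proves the claim.

(a) Take a subinterval of $U$ where neither bridge has a defect. Suppose that some $S_n-\tilde S_n$ is not identically zero there, and choose the least such $n$. Then $\Lambda-\tilde\Lambda$ is elliptic on a smaller interval. The claim makes $r$ smooth there, a contradiction.

So $S_n=\tilde S_n$ for all $n$. Equation (3) gives equality of $\eta$, then of $\mu$ and $a$. Equation (4) gives equality of $\gamma$. Continuity extends these equalities to $U$.

(b) By (a), the coefficients agree on $U$. If the damage differed at a point of $U$, Lemma 5 and the claim would give $\alpha(r,\cdot)=\infty$ there, a contradiction.

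For $U=(0,T)$ we obtain $\Lambda=\tilde\Lambda$. The operator $H_1$ is injective, since $H_1w=0$ is a nontrivial ordinary differential equation for a function that vanishes for $t<0$. Equal records therefore give $w_1=\tilde w_1$ and $p_1=\tilde p_1$, and then $r=\tilde r$.

(c) By Lemma 4, $\Lambda H$ and $\tilde\Lambda H$ gain $3/4$ of a derivative in local Sobolev spaces. By iteration, $f$ is smooth on any open set where $(I+m\Lambda H)f$ is smooth, and likewise for $\tilde\Lambda$. Hence the functions $w,p$ in (2) are smooth on $J$.

The function $(\Lambda-\tilde\Lambda)p$ is smooth on $J$ by pseudolocality. It is also smooth off the compact set where the bridges differ, because all $S_n-\tilde S_n$ vanish there. Finally,
$$
(I+m\tilde\Lambda H)(w-\tilde w)=(\Lambda-\tilde\Lambda)p .
$$
Thus $w-\tilde w$ and $X-\tilde X$ are smooth on $(0,T)$. ∎

## 5 Results and discussion

### 5.1 Consequence for transfer between bridges

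Let a *domain* be a finitely supported distribution of bridges, for instance one structure in several damage states. Let the road be an independent Brownian motion. A *task* is to predict any given function of the bridge, under the zero-one loss.

**Corollary 1.** *With the records of two different vehicles as input, a single feature map permits zero risk for every task in every domain. With one record as input, the Bayes risk is positive in every domain whose label is not constant.*

*Proof.* By Theorem 2(b), the map that sends a pair of records to its bridge is well defined on pairs arising from everywhere rough roads. By Lemma 2, the other roads form a null set.

For one record, take two bridges with different labels, each of probability at least $\pi_0>0$. Let $\mathbb P,\tilde{\mathbb P}$ be the laws of their records. Every predictor has risk at least $\pi_0\int\min(d\mathbb P,d\tilde{\mathbb P})$, which is positive by Theorem 1(b). ∎

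For unrestricted hypothesis classes, pairing vehicles therefore removes the minimal risk for all source and target bridges at once.

### 5.2 Scope

Theorem 2 is a uniqueness theorem for the linear beam model, with the wheel always in contact. It uses arbitrarily high frequencies and gives no error bound for band-limited sensors. Its proof needs $\eta>0$ and a common speed and track. Part (c) concerns records known up to smooth disturbances, and it does not decide whether exact records suffice on a smooth road.

## 6 Conclusion and future work

On an unknown rough road, two passes are necessary and sufficient to determine a damped bridge and its damage. The second vehicle cancels the road from the displacement, and the roughness left in the force probes every point of the span. Stability under sensor noise and passes at unequal speeds remain open.

## Appendix

### A. The Green function and proof of Lemma 1

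Put $a_s=a+\eta s$, $\lambda=|s|^{1/4}$ and $\Sigma=\{|\arg s|\le3\pi/4,\ |s|\ge R/2\}$. Let $\mathcal V$ consist of the continuous functions that vanish at $0$ and $L$ and are $H^2$ on each piece cut out by the cracks. The Laplace transform of (1) corresponds to the form
$$
Q_s(y,y)=\int\big(a_s|y''|^2+(\mu s^2+\gamma s)|y|^2\big)+\sum_{\rm masses}qs^2|y(l)|^2+\sum_{\rm cracks}\frac{a_s(l)}{\kappa}|[y']|^2 .
$$
Define
$$
\|y\|_s^2=\|y''\|_2^2+\lambda^4\|y\|_2^2+\lambda^4\sum_{\rm masses}|y(l)|^2+\sum_{\rm cracks}|[y']|^2 .
$$
For large $R$ and $s\in\Sigma$, we have
$$
\operatorname{Re}\big(e^{-\frac{\mathrm i}2\arg s}s^{-1}Q_s(y,y)\big)\gtrsim\|y\|_s^2,\qquad |y^{(j)}(x)|\lesssim\lambda^{j-3/2}\|y\|_s\quad(j=0,1).
$$
The first bound holds term by term. The second is Sobolev's inequality on an interval of length $1/\lambda$.

The Lax–Milgram theorem gives a symmetric Green function $\Gamma(x,x',s)$, holomorphic in $s$. For $i,j\le1$ it satisfies
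$$
|\partial_x^i\partial_{x'}^j\Gamma|\lesssim\lambda^{i+j-7},\qquad \|\partial_{x'}^j\Gamma(\cdot,x')\|_2\lesssim\lambda^{j-15/2}. \tag{5}
$$

Away from defects and the diagonal, $\Gamma$ solves
$$
(a_sy'')''+(\mu s^2+\gamma s)y=0 \tag{6}
$$
in each variable. On an interval of length comparable to $1/\lambda$, rescaling (6) shows that $\sup|y^{(i)}|\lesssim\lambda^i\sup|y|$ for every $i$. The first bound in (5) therefore extends to two further cases:

- all $i,j$, when $x'\le x$ lie in a compact subinterval of $(0,L)$ without defects;
- all $i$ and $j\le1$, when $x$ lies in a short interval just left of any fixed point and $x'$ is at least a fixed distance further left.

Let $G(x,x',\sigma)$ be the inverse Laplace transform of $\Gamma$. It is continuous and vanishes for $\sigma\le0$. For $0<\sigma\le T$, deform the contour to the rays $\arg s=\pm3\pi/4$ joined by an arc of radius $\max(R,1/\sigma)$. Wherever the first bound in (5) holds, this gives
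$$
|\partial_\sigma^n\partial_x^i\partial_{x'}^jG|\lesssim\sigma^{(3-i-j)/4-n}. \tag{7}
$$
Since $K(t,\tau)=G(vt,v\tau,t-\tau)$ and $\Gamma(x,0,s)=0$, Lemma 1 follows. ∎

### B. Expansion of the Green function between defects

We use the classical exponential ansatz (Birkhoff, 1908). Work in an open interval $I$ without defects. Let $J\subset I$ be a compact interval and $\Delta=\{(x,x')\in J^2:x'\le x\}$.

Let $\Phi(x,x',s)$ solve (6) in $x$ with Cauchy data $(0,0,0,1/a_s(x'))$ at $x=x'$. Four integrations give
$$
\Phi=\int_{x'}^x\frac{(x-\zeta)(\zeta-x')}{a_s(\zeta)}\,d\zeta+O\big((x-x')^7\big), \tag{8}
$$
with a smooth remainder for each $s$.

Put $\omega^4=-s$ and $\theta'=(\mu/\eta)^{1/4}$. Equation (6) becomes
$$
\big((\eta-a\omega^{-4})y''\big)''=(\mu\omega^4-\gamma)y .
$$
It has a formal solution $e^{-\omega\theta}\sum_{n\ge0}y_n\omega^{-n}$ with $y_0>0$. Indeed, the terms in $\omega^4$ cancel, and each later order is a first-order linear equation for one $y_n$, with leading coefficient $-4\eta\theta'^3$.

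Combine the solutions for the four roots $\omega$ to match the Cauchy data of $\Phi$. After the $j$th condition is divided by $\omega^j$, the leading matrix is an invertible Vandermonde matrix up to nonzero factors. The formal coefficients are therefore unique. By symmetry under $\omega\mapsto\mathrm i\omega$, the combination has the form $\sum_{\omega^4=-s}Z(\omega)$, where
$$
Z(\omega)=e^{-\omega(\theta(x)-\theta(x'))}\sum_{n\ge7}z_n(x,x')\omega^{-n},\qquad z_7(x,x)=\beta:=\frac1{4\eta\theta'^3}.
$$

The roots $\omega_\pm=e^{\pm\mathrm i\pi/4}s^{1/4}$ have real part $\gtrsim\lambda$ on $\Sigma$. For $x'\in J$, take $\sum_\pm Z(\omega_\pm)$ on $x>x'$ and $-\sum_\pm Z(-\omega_\pm)$ on $x<x'$. Truncate at order $M$, and multiply by a cutoff supported in $I$ and equal to one near $J$.

The jumps of value and slope at $x'$ are $O(\lambda^{C-M})$, with $C$ independent of $M$. Remove them by subtracting a cut-off affine function on one side. The result lies in $\mathcal V$ and solves the equation for $\Gamma(\cdot,x')$ up to a functional of norm $O(\lambda^{C-M})$.

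By coercivity, it approximates $\Gamma(\cdot,x')$ uniformly to that accuracy, after increasing $C$. Both functions satisfy the derivative bounds (5) on $\Delta$. Interpolating between the uniform bound and the derivative bounds gives
$$
\Gamma\sim Z(\omega_+)+Z(\omega_-)\quad\text{on }\Delta,\text{ with all derivatives.} \tag{9}
$$
In particular, $\Gamma$ is **local**: changing the bridge outside $I$ changes $\Gamma$ and its derivatives on $\Delta$ by $O(\lambda^{-N})$ for every $N$.

Write $\Gamma_{ij}(x,s)=\partial_x^i\partial_{x'}^j\Gamma|_{x'=x-}$, and define $\Phi_{ij}$ likewise. By (9), $\Gamma_{ij}$ has an expansion in powers of $s^{-1/4}$ with smooth coefficients. It may be differentiated in $x$ and, by holomorphy, in $s$. The leading terms we need are
$$
\Gamma_{00}\approx\sqrt2\beta s^{-7/4},\qquad \Gamma_{20}\approx-\sqrt2\beta\theta'^2s^{-5/4},\qquad \Gamma_{22}\approx-\sqrt2\beta\theta'^4s^{-3/4}. \tag{10}
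$$

We also need the following fact: **the integer powers of $s$ in $\Gamma_{0j}$ form one half of the expansion of $\Phi_{0j}$.** The equation and the Cauchy data determine all diagonal derivatives recursively, so those of $\sum_{\omega^4=-s}Z(\omega)$ equal those of $\Phi$. Summing over four roots kills $\omega^{-n}$ unless $4\mid n$. When $4\mid n$, all roots contribute equally, and (9) contains two of them.

### C. The Green function at a defect

Let $\Gamma^\circ$ belong to the bridge with its defect at $l$ removed. Put $\varphi_j(x)=\partial_1^j\Gamma^\circ(l,x)$, where $\partial_1$ acts on the first argument. For $x,x'<l$,
$$
\Gamma(x,x')=\Gamma^\circ(x,x')-\frac{\varphi_j(x)\varphi_j(x')}{\Gamma^\circ_{jj}(l)+e},\qquad
(j,e)=\begin{cases}\big(0,\ 1/(qs^2)\big)&\text{for a mass},\\ \big(2,\ -1/(\kappa a_s(l))\big)&\text{for a crack}.\end{cases} \tag{11}
$$

For a mass, this follows by evaluating $\Gamma(x,x')=\Gamma^\circ(x,x')-qs^2\varphi_0(x)\Gamma(l,x')$ at $x=l$.

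For a crack, note that the two branches of $\Gamma^\circ$ differ by $\Phi$. By (8),
$$
a_s(l)\,\partial_{x'}^2\Phi(x,l)=x-l+O((x-l)^5).
$$
Thus $a_s(l)\varphi_2$ has a unit slope jump at $l$, has continuous value, moment and shear there, and solves the homogeneous problem elsewhere. Imposing $[y']=\kappa y''$ on $y=\Gamma^\circ(\cdot,x')+b\,a_s(l)\varphi_2$ gives
$$
b=\kappa\big(\varphi_2(x')+b\,a_s(l)\Gamma_{22}^\circ(l)\big),
$$
which is (11).

By (10), $e/\Gamma^\circ_{jj}=O(\lambda^{-1})$. Hence $\Gamma$ satisfies the first bound in (5) for all $i,j$ on a triangle $l-\delta\le x'\le x\le l$. Its derivatives at the corner $(l,l)$ have expansions in powers of $s^{-1/4}$.

### D. Proofs of Lemmas 4 and 5

We use two standard results.

- A triangle admits a linear extension operator that is bounded on every $W^{n,\infty}$ (Stein, 1970, Chapter VI).
- Let an amplitude $b(t,\tau,s)$ have compact support in $(t,\tau)$ and satisfy $|\partial_t^i\partial_\tau^j\partial_\xi^nb|\lesssim|s|^{\nu-n+(i+j)/4}$. Then the kernel $(2\pi)^{-1}\int e^{s(t-\tau)}b\,d\xi$ defines $\operatorname{Op}(S)$, where $S$ has order $\nu$ and type $(1,1/4)$, and
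$$
S\sim\sum_{j\ge0}\frac1{j!}(\partial_s\partial_\tau)^jb\big|_{\tau=t}. \tag{12}
$$
The $j$th term has order $\nu-3j/4$ (Shubin, 2001, §3, after conjugation by $e^{Rt}$).

**Reduction to a symbol.** Fix $t_0$ and a small $\delta$. Extend $\Gamma(vt,v\tau,s)$ from the triangle $t_0-2\delta\le\tau\le t\le t_0$ to a compactly supported amplitude $b$. The extension is linear, so $b$ is holomorphic in $s$. By Appendices A and C and Cauchy's estimates, it has order $-7/4$.

Its kernel vanishes for $\tau\ge t$, by holomorphy, and equals $K$ on the triangle. For $t_0-\delta<t<t_0$, the two kernels therefore differ only where $\tau<t_0-2\delta$. There all $t$-derivatives of both kernels, and of their first $\tau$-derivatives, are bounded by (7) and its analogue for $b$.

Consequently $\Lambda f-\operatorname{Op}(S)\partial_tf$ is smooth up to $t_0$ from the left. Since $\operatorname{Op}(S)\partial_t=\operatorname{Op}(sS)$, the corner expansions and (12) show that $\Lambda$ has order $-3/4$ at $t_0$.

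If there is no defect at $vt_0$, the triangle can be continued beyond $t_0$. Then, near $t_0$,
$$
S(t,s)\sim\sum_{j\ge0}\frac{v^j}{j!}\,\partial_s^j\Gamma_{0j}(vt,s). \tag{13}
$$
Appendix B now gives the expansion in Lemma 4, its locality, and $S_7=\sqrt2\beta$.

**The terms $S_{16}$ and $S_{20}$.** Only integer powers of $s$ contribute, so we may replace $\Gamma_{0j}$ by $\Phi_{0j}/2$ in (13). By (8),
$$
\Phi_{00}=\Phi_{01}=\Phi_{02}=0,\qquad\Phi_{03}=-1/a_s,\qquad\Phi_{04}=-2(1/a_s)',\qquad\Phi_{05},\Phi_{06}=O(s^{-1}).
$$
Terms with $j\ge7$ have order at most $-7$. The integer powers in $S$ are thus
$$
\frac{v^3\eta^3}{2(a+\eta s)^4}-v^4\Big(\frac1\eta\Big)'s^{-5}+O(s^{-6}),
$$
which proves (3).

**The term $S_{11}$.** By locality, we may assume that the bridges have no defects and differ only in $\gamma$. Then
$$
(\Gamma-\tilde\Gamma)(x,x')=-s\int\Gamma(\zeta,x)(\gamma-\tilde\gamma)(\zeta)\tilde\Gamma(\zeta,x')\,d\zeta .
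$$
By (5), $\Gamma_{01}-\tilde\Gamma_{01}=O(\lambda^{-10})$, which contributes $O(\lambda^{-14})$ to $S-\tilde S$. The terms of (13) with $j\ge2$ are $O(\lambda^{-13})$.

For $j=0$, Appendix B shows that both Green functions equal
$$
\beta\sum_\pm\omega_\pm^{-7}e^{-\omega_\pm\theta'(x)|\zeta-x|}
$$
up to $o(\lambda^{-15/2})$ in $L^2(d\zeta)$. The square of this function concentrates at $x$, and its integral is
$$
\frac{3\sqrt2\,\beta^2}{\theta'}s^{-15/4}=\frac{3S_7}{4\mu}s^{-15/4}.
$$
This proves (4) and completes Lemma 4.

**Lemma 5.** By locality, the two functions $\Gamma^\circ$ agree to all orders near $(l,l)$. By (10), the correction in (11) has leading corner value $-S_7s^{-7/4}$ for a mass and $+S_7s^{-7/4}$ for a crack.

For two defects of the same type, up to terms of order $-\infty$,
$$
\Gamma-\tilde\Gamma=\frac{(e-\tilde e)\,\varphi_j(x)\varphi_j(x')}{(\Gamma^\circ_{jj}+e)(\Gamma^\circ_{jj}+\tilde e)}.
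$$
This is an amplitude of order $-2$. Its leading corner value is $(q^{-1}-\tilde q^{-1})s^{-2}$ for masses and $-\mu^{-1}(\kappa^{-1}-\tilde\kappa^{-1})s^{-2}$ for cracks. Applying (12) to the difference and multiplying by $s$ gives the table. ∎

### E. Proof of Lemma 3

For $\psi\in\mathcal T$ and $\operatorname{Re}s\ge0$, put $\check\psi(s)=\int e^{su}\psi(u)\,du$. By the Paley–Wiener theorem, these transforms are exactly the functions holomorphic in the right half-plane and smooth up to its boundary whose derivatives all vanish faster than any power at $0$ and at $\infty$. An example is $\exp(-s^{1/2}-s^{-1/2})$.

For real $z$ and integer $i\ge0$, there is therefore $\psi^{z,i}\in\mathcal T$ with transform $s^z(u^i\psi)\check{\ }(s)$. The map $\psi\mapsto\psi^{z,0}$ is a bijection of $\mathcal T$.

Cut off $d$ in $t$ away from $t_0$. Up to $O(\varepsilon^N)$ for every $N$,
$$
\int(Pf)\psi_\varepsilon=\frac1{2\pi}\int e^{st_0}\hat f(s)\Big(\int e^{\varepsilon su}d(t_0+\varepsilon u,s)\psi(u)\,du\Big)d\xi ,
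$$
and $e^{st_0}\hat f(s)$ is bounded.

Expand $d$ in $\varepsilon u$ with a Taylor remainder of order $M$. Each further $u$-derivative of $d$ costs at most $\varepsilon|s|^{1/4}\le(1+|\varepsilon s|)^{1/4}$. Integration by parts in $u$ thus bounds the contribution of the remainder to the inner integral by
$$
C_N\,\varepsilon^M|s|^{M/4}(1+|\varepsilon s|)^{-N}
$$
for every $N$. Its integral in $\xi$ is $O(\varepsilon^{3M/4-1})$.

Next expand each $\partial_t^id(t_0,s)$ with error $O(|s|^{-N})$. Since
$$
|(u^i\psi)\check{\ }(\varepsilon s)|\lesssim|\varepsilon s|^N(1+|\varepsilon s|)^{-2},
$$
this error contributes $O(\varepsilon^{N-1})$. We obtain the asymptotic expansion
$$
\int(Pf)\psi_\varepsilon\sim\sum_{i,n\ge0}\frac{d_{in}}{i!}\,\varepsilon^{-\nu+(3i+n)/4}\int f\,\big(\psi^{\nu+(i-n)/4,\,i}\big)_\varepsilon .
$$

This gives $\alpha(Pf)\ge\alpha(f)-\nu$. If $d_{00}\neq0$, solve for the term $i=n=0$. As $\psi^{\nu,0}$ ranges over all of $\mathcal T$, we get
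$$
\alpha(f)\ge\min\{\alpha(Pf)+\nu,\ \alpha(f)+\tfrac14\}.
$$
Hence $\alpha(f)\ge\alpha(Pf)+\nu$. ∎

### F. Proofs of Lemma 2 and Theorem 1

**Lemma 2.** Let $h$ be the Hurst index. Choose real, linearly independent $\psi^1,\psi^2\in\mathcal T$. For $t_0$ in a compact subinterval of $(0,T)$, put
$$
V_\varepsilon(t_0)=\Big(\int r\psi^1_\varepsilon,\ \int r\psi^2_\varepsilon\Big).
$$
For the process on the whole line, the covariance is a constant times $\varepsilon^{2h}$ times the Gram matrix of the Fourier transforms of $\psi^1,\psi^2$ in $L^2(|\xi|^{-1-2h}d\xi)$. This matrix is nonsingular. Restricting the process to $(0,T)$ changes the covariance by $O(\varepsilon^N)$ for every $N$.

The density of $V_\varepsilon(t_0)$ is therefore $O(\varepsilon^{-2})$, whatever its mean, and
$$
\Pr\big(|V_\varepsilon(t_0)|\le2\varepsilon^5\big)\lesssim\varepsilon^8 .
$$
Take a union bound over a grid of mesh $\varepsilon^7$, and apply the Borel–Cantelli lemma along $\varepsilon=2^{-n}$. The Lipschitz constant of $V_\varepsilon$ is $O(\|r\|_\infty/\varepsilon)$. So, almost surely, $|V_\varepsilon(t_0)|\ge\varepsilon^5$ for all $t_0$ and all large $n$. Thus $\alpha(r,\cdot)\le5$ on the subinterval, and countably many subintervals cover $(0,T)$. ∎

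**Theorem 1(a).** Let $w,p,X$ solve (2) for $(B,r)$, and put $\tilde r=w-\tilde\Lambda p$. The same three functions then solve (2) for $(\tilde B,\tilde r)$.

At every instant, Lemmas 3 and 4 give $\alpha(p)\ge\alpha(w)$ and $\alpha(\Lambda p)\ge\alpha(w)+3/4$. Hence $\alpha(r)=\alpha(w)$. The same argument gives $\alpha(\tilde r)=\alpha(w)$.

**Theorem 1(b).** Let $\mathcal I$ denote integration from $0$, and let $D$ be the Volterra operator with kernel $\partial_tK$. By Lemma 1, $D$ is Hilbert–Schmidt and $\Lambda\mathcal I=\mathcal ID$. Since $H$ commutes with $\mathcal I$,
$$
(I+m\Lambda H)^{-1}\mathcal I=\mathcal IW,\qquad W=(I+mDH)^{-1}.
$$
The operator $W$ is invertible, and $W-I$ is Hilbert–Schmidt.

If the road has covariance $\sigma^2\mathcal I\mathcal I^*$, then $w$ is Gaussian with covariance $\sigma^2\mathcal IWW^*\mathcal I^*$ and mean $mg\,\mathcal IWD1$. By the Feldman–Hájek theorem (Bogachev, 1998), such a law is equivalent to that of the road whenever $WW^*$ is invertible, $WW^*-I$ is Hilbert–Schmidt, and the mean lies in the range of $\mathcal I$. All three conditions hold for every bridge. The laws of $w$, and therefore of $X=Hw$, are equivalent for any two bridges. ∎
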